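# TOWER-TIME LOWER BOUNDS FOR REINFORCE IN RANDOM AND SMOOTHED MDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We prove that REINFORCE needs an exponential tower of episodes on random MDPs, and not only on chains designed to defeat it. The environment is the complete binary tree of depth $H$, and the algorithm uses tabular softmax logits, zero initialization and a constant step size $\eta$. The difficulty is that every subtree improves as it is visited, so a neglected subtree could repeatedly win back its parent. Two contributions overcome this. First, on every tree with separated returns, each state changes its action at most once and sees nondecreasing returns, outside polylogarithmically many visits. Second, random rewards allow only a small part of the tree to be traversed in such an order. With sparse i.i.d. terminal rewards, the first optimal trajectory therefore appears, with high probability, after a tower of height $\Theta(H)$. Uniform sampling needs only $O(2^H)$ episodes. If an arbitrary reward function is perturbed by independent noise, almost all trajectories are sampled only $\mathrm{poly}(1/\eta)$ times during a tower of height $\Omega(H/\log H)$. Each result yields random MDPs with linear regret throughout such a window.

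## 1 INTRODUCTION

REINFORCE (Williams, 1992) explores only through the randomness of its own policy. In the limit this suffices: with any constant step size, it visits every reachable state of a finite-horizon tabular MDP infinitely often and converges to the optimal value (Robertson et al., 2025).

Anonymous (2026) made this implicit exploration quantitative, proving $O_{\mathcal M}(\log^2K)$ regret over $K$ episodes with a tuned step. The hidden constant can be an exponential tower in the horizon, and the same paper constructs a chain on which learning does take that long. Every reward of that chain is chosen to mislead the algorithm. Such an example leaves open whether implicit exploration works well on ordinary instances, as the simplex method does (Spielman & Teng, 2004). This leads to our question:

> *Is the tower exceptional, or is it the typical cost of exploring with REINFORCE?*

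**Challenge.** On the chain, a known decoy dominates the correct action at each stage, so each stage passes on only a logarithm of its visits. On a random tree, both actions lead to subtrees that are themselves learning. They could overtake each other again and again, sharing the visits evenly. This must be excluded for the sampled process over a tower of episodes, far beyond the range in which it is known to track its mean flow.

**Contribution 1: An Abandoned Subtree Stays Abandoned.** We show that, outside polylogarithmically many visits, each state changes its action at most once and receives nondecreasing returns. A subtree could recover only if it were abandoned just before one of its own improvements. A map that shortens long runs of one action shows that this coincidence is unlikely.

**Contribution 2: Random Rewards Resist Ordering.** By the first contribution, the heavily visited descendants of one child must all be worse than those of the other child. We show that random rewards admit only small subtrees with this property. A typical path thus repeatedly leaves the heavily visited region, and its visit count falls by a logarithm at regular intervals.

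For sparse i.i.d. terminal rewards, we conclude that the first episode $K^\star$ to sample an optimal trajectory satisfies

$$\log^* K^\star=\Theta(H)\qquad\text{with high probability.}$$

Here $\log^*$ counts the logarithms needed to reach a number at most one. For dense rewards, we prove a tower bound on visitation around *every* reward function on the tree.

Section 2 gives the setting, Section 3 the results, and Section 4 the techniques. Section 5 proves the matching upper bound. Appendices A–D contain the remaining proofs, and Appendices E and F cover related work and limitations.

## 2 Setting and Algorithm

### 2.1 MDP and Notation

The states are the internal nodes of the complete binary tree of depth $H$, and each episode starts at the root. Action $a\in\{0,1\}$ at $v$ pays $r(v,a)\in[0,1]$ and leads to the child $va$. The *height* of a node is the number of actions remaining. We identify a leaf $\ell$ with its trajectory and write $R(\ell)$ for its total reward. A leaf is *null* if $R(\ell)=0$. A node is *live* if some leaf at or below it is not null.

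Rewards are drawn once, before learning, from one of two models.

- **Sparse model with integer parameter $L$.** Only the last action is rewarded, and the totals $R(\ell)$ are i.i.d. Each is zero with probability $1-2^{-L}$. Otherwise it follows a law $\nu$ on $[1/2,1]$ with density at most $2^{L/20}$.
- **Smoothed model with parameter $\phi\ge1$.** The rewards $r(v,a)$ are independent, with arbitrary densities bounded by $\phi$. For example, an adversary may choose an interval of length $1/\phi$ for every edge, from which its reward is drawn uniformly.

Let $n_K(\ell)$ count the episodes among the first $K$ that end at $\ell$. The regret is $\mathrm{Reg}_K:=\sum_{k\le K}(\max_\ell R(\ell)-J(\pi_k))$, where $J(\pi_k)$ is the value of the policy used in episode $k$. Probabilities cover both the rewards and the sampling.

We write $\exp^{\circ j}$ for the $j$-fold exponential and set $\mathrm{Tow}(x):=\exp^{\circ\lfloor x\rfloor}(1)$. The letter $c$ denotes a small positive absolute constant.

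### 2.2 REINFORCE

We use the update of Anonymous (2026): tabular softmax, zero initialization, one trajectory per update, no baseline, and a deterministic constant step $\eta$. Let $z_v$ be the logit of action $0$ minus that of action $1$. Action $0$ has probability $\sigma(z_v)$, where $\sigma(z)=1/(1+e^{-z})$. A visit with action $a$ and return-to-go $G$ performs

$$z_v\leftarrow z_v+2\eta G\big(\mathbf 1\{a=0\}-\sigma(z_v)\big).\tag{1}$$

Dividing the rewards by $B$ and multiplying $\eta$ by $B$ leaves the process unchanged.

Suppose the chosen action has probability $p$ and odds $o=p/(1-p)$. Its new odds are $o'=o\,e^{2\eta G(1-p)}$. Since $u\le e^u-1\le3.2u$ on $[0,2]$,

$$2\eta Gp\le o'-o\le7\qquad\text{whenever }\eta G\le1.\tag{2}$$

**Local runs.** Give each state independent uniform variables $U_{v,1},U_{v,2},\dots$, and let its $j$th visit choose action $0$ when $U_{v,j}\le\sigma(z_v)$. Logits in the subtree of $v$ change only when $v$ is visited, and they use only rewards in that subtree. The leaves reached on successive visits to $v$ therefore form an infinite sequence determined by the rewards and uniforms of the subtree. We denote the $\sigma$-field of these variables by $\mathcal F_v$. "The first $N$ visits to $v$" always refers to this sequence. An actual run uses an initial segment of it.

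## 3 Main Results

### 3.1 Random MDPs

**Theorem 3.1 (Tower time on a random MDP).** *For every $\eta\in(0,1]$ there is $L_0$ with the following property. In the sparse model with $L_0\le L\le H/2$, every $K\le\mathrm{Tow}(cH)$ satisfies*

$$\mathbb E\,\#\{\ell:n_K(\ell)\ge1\}\le2^{H-c\eta L},\qquad \mathbb P(K^\star\le K)\le2^{-c\eta L}.$$

Nothing is planted in this model. The reward law may be fixed as $H$ grows. With $L=\lfloor H/2\rfloor$, the exceptional probability is exponentially small in $H$.

**Corollary 3.2 (Linear regret).** *In Theorem 3.1, let $\nu$ put mass $L2^{L-H}$ uniformly on $[0.9,1]$ and the rest uniformly on $[0.5,0.6]$. Then $\mathbb E[\mathrm{Reg}_K]\ge K/4$ for all $K\le\mathrm{Tow}(cH)$.*

### 3.2 Smoothed MDPs

**Theorem 3.3 (Starvation around every reward function).** *For every $\delta\in(0,1)$ there is $C=C(\delta)$ with the following property. In the smoothed model, let $H\ge C\log(2\phi)$ and $0<\eta\le1/H$, and put $n_0(\eta):=(e/\eta)^{(2\phi)^C}$. Then*

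$$\mathbb E\,\#\{\ell:n_K(\ell)>n_0(\eta)\}\le\delta2^H\qquad\text{for all }K\le\mathrm{Tow}\Big(\frac{cH}{\log(2\phi H)}\Big).\tag{3}$$

For fixed $\phi,\delta$ and $\eta=1/H$, almost every trajectory is sampled only polynomially many times during the whole tower. Consequently, any small noisy reward that is unrelated to a goal prevents REINFORCE from finding that goal.

**Corollary 3.4 (Hidden goal).** *Let $\delta,\phi,H,K$ be as in Theorem 3.3. Multiply the rewards by $\alpha\in(0,1/(2H)]$, append $L$ binary stages with zero reward, and add terminal reward $1$ to an independent uniformly random leaf. If $\eta\le1$ and $2^L\ge n_0(\alpha\eta)/\delta$, this leaf is reached within $K$ episodes with probability at most $2\delta$. Hence $\mathbb E[\mathrm{Reg}_K]\ge(1-2\delta)K/2$.*

*Proof.* Until the goal is reached, the run agrees with the run without the goal. The first $H$ stages of that run follow the smoothed model with step $\alpha\eta$. It therefore samples an expected fraction at most $\delta+2^{-L}n_0(\alpha\eta)\le2\delta$ of the new leaves. The goal has total at least $1$, and every other leaf has total at most $1/2$. □

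For fixed $\phi,\delta$ and inverse-polynomial $\alpha\eta$, it suffices to take $L=O(\log H)$. With $\alpha=0$, the goal would be reached after $2^{H+L}$ episodes on average.

## 4 Main Techniques

### 4.1 REINFORCE Visits Subtrees in Sorted Order

For an integer $P\ge1$, call a tree *$P$-separated* if its totals lie in $[0,1]$ and any two leaves, not both null, have totals differing by at least $1/P$.

**Definition 4.1 (Sorted state).** A state is *$(N,m)$-sorted* if at most $m$ of its first $N$ visits can be discarded so that the remaining visits satisfy two conditions. They end at non-null leaves with nondecreasing totals, and the action at the state changes at most once.

**Theorem 4.2 (Sortedness).** *Fix a $P$-separated tree of depth $h$, a step $\eta\le1$, and integers $N\ge1$ and $\Gamma\ge\max\{100,P,1/\eta,\log(8N)\}$. With probability at least $1-2^h/\Gamma$, every live state is $(N,m)$-sorted with $m=\Gamma^{336Ph^2}$.*

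The rewards here are not random. The number $m$ is polylogarithmic in $N$, and its exponent involves no tower. The theorem is thus informative long before the optimal policy is found.

The proof is an induction on height. Given the local runs of its children, a state faces a two-armed problem with fixed, nearly nondecreasing return sequences. Its actions form only polylogarithmically many runs, so a heavily used arm has a long run. Shortening that run barely changes the likelihood, but it shifts the pull count at every later switch. A switch is therefore unlikely to occur near a prescribed count, such as one at which the arm improves.

### 4.2 From Sorted Order to Starvation

We divide a path into blocks of $d$ stages. Below a node of height $h'$, we take

$$d(h'):=9\quad\text{(sparse model)},\qquad d(h'):=8\lceil\log_2(\phi h')\rceil+88\quad\text{(smoothed model)}.$$

**Lemma 4.3 (Starvation).** *In either model, let $v$ have height $h'$ and put $d=d(h')$. Fix positive integers $g,J$ and $M_0<\dots<M_J$ with $gd<h'$ and $J\le g/4$. Let $\mathcal E$ be the event that, for every $j<J$, every state at depth less than $gd$ in the subtree of $v$ is $(M_{j+1},m)$-sorted for some $m<M_j/2$. If $u$ is a uniformly random node at depth $gd$ below $v$, then*

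$$\mathbb P\big(\mathcal E,\ u\text{ receives at least }M_0\text{ of the first }M_J\text{ visits to }v\big)\le2(7/8)^g.$$

By sortedness, the nodes of a block with counts between $M_j$ and $M_{j+1}$ have median returns that never interleave across siblings. With random rewards, such a set usually contains at most a quarter of the block's exits. A random path cannot remain in these sets for many blocks.

*Proof sketch of Theorems 3.1 and 3.3.* Theorem 4.2 permits $M_{j+1}\approx\exp\exp\sqrt{\log M_j}$, so two consecutive scales span an exponential. Lemma 4.3 then adds one exponential for every eight blocks. The first scale must be large compared with $P$. We therefore begin with a low subtree and repeatedly double its height. In the sparse model, a separate argument supplies the first scale: the first rewarded leaf to be sampled stops the search almost immediately. Appendix A gives the full proof. □

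## 5 A Matching Upper Bound on the Tower Height

**Proposition 5.1.** *Fix any rewards with $\eta\max_\ell R(\ell)\le1$. With probability at least $1-2e^{-H}$, every leaf is sampled within $\exp^{\circ H}(240H)$ episodes.*

*Proof.* By (2), each action has probability at least $1/(7k)$ at the $k$th visit to a state. Over $\lceil e^{14t}\rceil$ visits, its count dominates a sum of independent Bernoulli variables with mean at least $2t$. By the Chernoff bound, the count is below $t$ with probability at most $e^{-t/4}$.

Set $t_0=8H$ and $t_{i+1}=\lceil e^{14t_i}\rceil$. Outside probability $2^{H+1}e^{-2H}$, every state of height $i+1$ sends at least $t_i$ of its first $t_{i+1}$ visits to each child. Thus $t_H$ episodes suffice. The claim follows from $30t_{i+1}\le e^{30t_i}$. □

In Theorem 3.1, therefore, $\mathrm{Tow}(cH)<K^\star\le\exp^{\circ H}(240H)$ with probability at least $1-2^{-c\eta L}-2e^{-H}$. The random instance attains the worst possible tower height up to a constant factor.

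## 6 Conclusion

Tower delay in REINFORCE requires no adversarial design. It occurs with i.i.d. sparse rewards, and the underlying starvation occurs around every reward function on the tree. Sampling noise makes the algorithm traverse subtrees in sorted order, and random rewards leave little of the tree compatible with that order.

## A Proof of the Lower Bounds

### A.1 Proof Strategy and Two Inputs

Set $n_0=0$ in the sparse model and $n_0=n_0(\eta)$ in the smoothed model. Let $f(h,N)$ be the probability that a uniformly random leaf is reached more than $n_0$ times during the first $\lfloor N\rfloor$ visits to its ancestor of height $h$. This function is nondecreasing in $N$ and nonincreasing in $h$. Our target is a bound on $f(H,K)$.

To *normalize* a subtree of height $h'$, divide its rewards by $h'$ in the smoothed model and leave them unchanged in the sparse model. The corresponding step lies in $[\eta,1]$.

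**Lemma A.1 (Amplification).** *There is an absolute constant $C_1$ with the following property. Let $1\le h<h'\le H$ and $g:=\lfloor(h'-h)/d(h')\rfloor\ge8$. Suppose that each subtree of height $h'$, with probability at least $1-\varepsilon$, is $P$-separated after normalization and has only live nodes at height $h$. If $\log M\ge C_1(Ph'^2)^2\log(e/\eta)$, then*

$$f\big(h',\exp^{\circ\lfloor g/8\rfloor}(M)\big)\le f(h,M)+\varepsilon+3(7/8)^g.$$

**Lemma A.2 (The first scale).** *In the sparse model, let $D_0:=\lfloor\eta L/40\rfloor$. For $L$ sufficiently large in terms of $\eta$,*

$$f\big(L+D_0,\exp(2^{L/2})\big)\le3\cdot2^{-D_0}.$$

### A.2 Proofs of the Main Results

**The doubling step.** Let $h\le H/2$ exceed a large absolute constant, and suppose $g:=\lfloor h/d(2h)\rfloor\ge8$. Assume $\phi\le2^h$ in the smoothed model, and $h\ge25L/24$ in the sparse model. We apply Lemma A.1 with $h'=2h$ and $P=2^{8h}$.

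A given pair of leaves violates separation with probability at most $4\phi h/P$ in the smoothed model, as is seen by conditioning on all rewards but one. In the sparse model this probability is at most $2^{1+L/20}/P$. There are fewer than $2^{4h-1}$ pairs, so separation fails with probability at most $2^{-h}$.

In the smoothed model all nodes are almost surely live. In the sparse model, liveness at height $h$ fails with probability at most $2^h\exp(-2^{h/25})\le2^{-h}$. Thus we may take $\varepsilon=2^{1-h}$.

Suppose now that

$$\log M\ge2^{20h}\log(e/\eta).\tag{A.1}$$

Lemma A.1 applies, and $M':=\exp^{\circ\lfloor g/8\rfloor}(M)$ satisfies

$$f(2h,M')\le f(h,M)+5(7/8)^g.\tag{A.2}$$

Since $\log M'\ge M\ge(\log M)^2$, the pair $(2h,M')$ again satisfies (A.1). We can repeat the step until the height exceeds $H/2$.

*Proof of Theorem 3.3.* Let $h_i=2^ih_0$, where $h_0=\lceil C'\log(2\phi)\rceil$ and $C'$ is large in terms of $\delta$. Start from $M=(e/\eta)^{2^{20h_0}}$. For $C$ large enough, $2h_0\le H$ and $M\le n_0$, so $f(h_0,M)=0$.

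Put $t_i=h_i/\log(2\phi)\ge2^iC'$. Then $d(2h_i)=O(\log(2\phi)\log t_i)$, so the $i$th doubling has $g\ge\sqrt{t_i}\ge8$. The errors in (A.2) sum to at most $\delta$ when $C'$ is large. The last doubling starts above height $H/4$ and adds at least $cH/\log(2\phi H)$ exponentials. Monotonicity of $f$ gives (3). □

*Proof of Theorem 3.1 and Corollary 3.2.* Take $L$ large throughout. Apply Lemma A.1 with

$$h=L+D_0,\qquad h'=L+\lfloor L/20\rfloor,\qquad P=\lceil2^{L/5}\rceil,\qquad M=\exp(2^{L/2}).$$

Its condition on $M$ holds, and $g\ge L/400$. The expected number of pairs of non-null leaves is at most $2^{L/10}/2$. Each such pair violates separation with probability at most $2^{1+L/20}/P$. Including liveness,

$$\varepsilon\le2^{-L/20}+2^{L/20}\exp(-2^{D_0}).$$

The resulting budget is at least $e^M$, so it satisfies (A.1) at height $h'$. Apply the doubling step for as long as possible. The last step taken, whether a doubling or the initial step, has $g\ge H/840$. Adding the errors to the bound of Lemma A.2 gives

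$$f(H,\mathrm{Tow}(cH))\le2^{-2c\eta L}$$

for a small absolute $c$. This proves the first claim.

Choose $x\ge1/2$ with $2^{H-L}\nu([x,1])=L$. Whether a given leaf is sampled within $K$ episodes is independent of its own reward. Hence a leaf with total at least $x$ is sampled with probability at most $L2^{-2c\eta L}$. Such a leaf exists except with probability $e^{-L}$. These two errors sum to at most $2^{-c\eta L}$, which proves the second claim.

In Corollary 3.2 we can take $x=0.9$. Outside the same event, every sampled total is at least $0.3$ below the optimum. Expected regret equals expected realized shortfall, so it is at least $0.3K(1-2^{-c\eta L})\ge K/4$. □

### A.3 Amplification

*Proof of Lemma A.1.* Put $J=2\lfloor g/8\rfloor$, $M_0=\lfloor M\rfloor$ and $M_{j+1}=\lfloor\exp\exp\sqrt{\log M_j}\rfloor$. If $C_1$ is large, this sequence increases and $M_{j+2}\ge e^{M_j+1}$. Hence $M_J\ge\exp^{\circ\lfloor g/8\rfloor}(M)$.

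Fix rewards satisfying the separation and liveness assumptions. For each $j<J$, apply Theorem 4.2 to the normalized subtree with $N=M_{j+1}$ and

$$\Gamma_j=\big\lceil100P\,8^{h'}\eta^{-1}\log(8M_{j+1})\big\rceil.$$

With $A=Ph'^2$, the resulting number $m$ satisfies

$$\log m=O\Big(A\big(A+\log(1/\eta)+\sqrt{\log M_j}\big)\Big).$$

For large $C_1$ this is at most $\frac12\log M_j$, so $m<M_j/2$. The event $\mathcal E$ of Lemma 4.3 therefore fails with probability at most $\varepsilon+J4^{-h'}\le\varepsilon+(7/8)^g$.

Let $v$ and $u$ be the ancestors of the random leaf at heights $h'$ and $h'-gd\ge h$. Suppose the leaf is reached more than $n_0$ times in the first $M_J$ visits to $v$. Then either $u$ receives at least $M_0$ of these visits, or the same event occurs within the first $M_0$ visits to $u$. Lemma 4.3 bounds the first case on $\mathcal E$, and $f(h,M)$ bounds the second. □

### A.4 The First Scale

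*Proof of Lemma A.2.* Write $h=L+D_0$, and reveal each reward when its leaf is first sampled. A *discovery* is the first sample of a non-null leaf. No logit moves before the first discovery, say of $\ell$. Until the second discovery, only samples of $\ell$ cause updates.

After $j\ge1$ such samples, all $h$ actions of $\ell$ have the same odds $o_j$. By (2), $o_j\ge1+j\eta/2$. The expected number of episodes that miss $\ell$, up to its next sample or the second discovery, is at most $(1+1/o_j)^h-1$.

This quantity is always at most $(2-\eta/3)^h\le2^he^{-\eta h/6}$. For $j>2h/\eta$ it is at most $4h/(j\eta)$. Each miss is a discovery with conditional probability at most $2^{-L}$. The probability $s$ of a second discovery within $\exp(2^{L/2})$ visits thus satisfies

$$s\le\frac{2h}\eta\,2^{D_0}e^{-\eta L/6}+\frac{4h}\eta\,2^{-L}(1+2^{L/2})\le2^{-D_0}$$

for large $L$.

At a second discovery, the unsampled leaves contain at most $2^{D_0}$ non-null leaves in conditional expectation. The expected number of discoveries is therefore at most $1+s(1+2^{D_0})\le3$. It also equals $2^{-L}2^hf(h,\exp(2^{L/2}))$, which proves the lemma. □

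## B Proof of the Starvation Lemma

### B.1 Target and Proof Strategy

We show that heavily visited nodes form ordered subtrees and that large ordered subtrees are rare. In both models, non-null leaves almost surely have distinct totals.

Fix an integer $M$. For a node $u$, let $b_u$ be the $\lceil M/2\rceil$th smallest total among its first $M$ visits. At least $M/2$ of these totals are at most $b_u$, and at least $M/2$ are at least $b_u$.

The *block* at a node consists of that node and its descendants down to depth $d$. Its *exits* are the $2^d$ nodes at depth $d$. Let $\mathcal T$ be a subset of the block that is closed under taking ancestors within the block. Call $\mathcal T$ *ordered* if, whenever it contains both children of a node, its values $b_u$ at or below one child are all strictly smaller than those at or below the other.

The block is *crowded at scale $M$* if some ordered $\mathcal T$ contains more than a quarter of its exits. This event depends only on differences of totals. For the block at $a$, it therefore belongs to $\mathcal F_a$.

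**Lemma B.1 (Crowding is rare).** *For a block in Lemma 4.3, any exit $u$ and any $M$,*

$$\mathbb P(\text{the block is crowded at scale }M\mid\mathcal F_u)\le2^{-16}.$$

### B.2 Combining the Blocks

*Proof of Lemma 4.3.* All counts refer to the first $M_J$ visits to $v$. A node with count at least $M_0$ has *level* $j$ if $j<J$ is the largest index for which its count is at least $M_j$. Its count is then at most $M_{j+1}$.

*Heavy nodes are ordered.* Work on $\mathcal E$, and consider a block whose root has level $j$. Let $\mathcal T$ consist of its nodes with count at least $M_j$, and take medians at scale $M_j$. Suppose both children of $a$ belong to $\mathcal T$. By sortedness, the retained visits to $a$ use one child before the other. Take $u\in\mathcal T$ at or below the earlier child and $u'\in\mathcal T$ at or below the later one.

Fewer than $M_j/2$ visits are discarded. Hence some retained visit through $u$ has total at least $b_u$, and some retained visit through $u'$ has total at most $b_{u'}$. The first precedes the second, and they end at distinct non-null leaves. Thus $b_u<b_{u'}$, and $\mathcal T$ is ordered.

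*Few blocks are crowded.* Let $v=u_0,u_1,\dots,u_g=u$ be the nodes of the random path at depths divisible by $d$. Fix this path, a nonincreasing sequence $j_0,\dots,j_{g-1}$ in $\{0,\dots,J-1\}$, and a set of at least $g/4$ indices $i$. Since $\mathcal F_{u_{i+1}}\subseteq\mathcal F_{u_i}$, we can apply Lemma B.1 successively from the top. The selected blocks are all crowded at their scales $M_{j_i}$ with probability at most $2^{-4g}$.

There are at most $4^g$ sequences and $2^g$ index sets. Outside probability $2^{-g}$, fewer than $g/4$ blocks are crowded, whichever sequence of levels occurs.

*The path must be lucky.* Call block $i$ *lucky* if $u_i$ has some level $j$, its block is not crowded at scale $M_j$, and $u_{i+1}$ also has level $j$. If $u$ has count at least $M_0$, the level changes in fewer than $g/4$ blocks. Outside the preceding exceptional event, at least $g/2$ blocks are then lucky.

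Condition on all rewards and uniforms, with $\mathcal E$ holding, and draw the path from the top. Given $u_i$, block $i$ is lucky with probability at most $1/4$. The number $Z$ of lucky blocks thus satisfies $\mathbb E[4^Z]\le(7/4)^g$, so $\mathbb P(Z\ge g/2)\le(7/8)^g$. Adding $2^{-g}$ completes the proof. □

### B.3 Crowding

*Proof of Lemma B.1 in the sparse model.* The values at the exits other than $u$ are i.i.d. and independent of $\mathcal F_u$. In a crowded block, an ordered subtree contains $128$ of these exits. A fixed set of $128$ exits spans $127$ branching nodes, so at most $2^{127}$ strict orders of its values are permitted. By exchangeability, the probability is at most

$$\binom{512}{128}\frac{2^{127}}{128!}\le\Big(\frac{8e^2}{128}\Big)^{128}\le2^{-128}.\qquad\square$$

*Proof of Lemma B.1 in the smoothed model.* Write $d=4s$. Define the *rank* of a node of $\mathcal T$ as follows. It is zero if the node has no children in $\mathcal T$. It is $i+1$ if the node has two children of rank $i$. Otherwise it is the largest rank of a child.

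Induction on depth and Pascal's rule show that a tree of rank at most $s$ has at most $\sum_{i\le s}\binom di\le2^de^{-d/8}<2^d/4$ exits. A crowded block therefore contains an ordered $\mathcal T$ of rank at least $s$.

Let the *spread* of a node be the diameter of the values of $\mathcal T$ at or below it. The root has spread at most $h'$. At or below any node of rank at least $i\ge1$ lies a node with two children of rank $i-1$. Since $\mathcal T$ is ordered, one of these children has at most half the spread of its parent. Continuing from that child produces distinct nodes $a_1,\dots,a_s$ down one path, with

$$|b_{a_i0}-b_{a_i1}|\le h'2^{1-i}\qquad(1\le i\le s).\tag{B.1}$$

There are at most $4^d$ such chains. Fix one. The $i$th difference is $r(a_i,0)$ plus a quantity that does not involve this reward. The later differences and $\mathcal F_u$ do not involve it either. Integrating $r(a_1,0),\dots,r(a_s,0)$ in this order bounds the conditional probability of (B.1) by $\prod_i4\phi h'2^{-i}$. Since $s=2\lceil\log_2(\phi h')\rceil+22$, the union bound is at most

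$$\big(2^{10}\phi h'2^{-s/2}\big)^s\le2^{-s}\le2^{-16}.\qquad\square$$

## C Proof of Sortedness

### C.1 Target and Reduction to Two Arms

Fix $\eta,P,N,\Gamma$ as in Theorem 4.2 and integers $\kappa\ge\Gamma$ and $m\ge1$. Put $T:=\kappa^8$. Let $\mathcal X,\mathcal Y\subset[0,1]$ be disjoint and nonempty, with distinct points of their union at distance at least $1/P$. Each set then has at most $P$ points.

Given sequences $x,y$ in $[0,1]$, the *two-armed process* runs update (1) from zero for $N$ rounds. The $j$th pull of arm $0$ returns $x_j$, and the $j$th pull of arm $1$ returns $y_j$. The *output* is the sequence of received returns. We use the following terms.

- A *word* is a finite sequence of actions. A *run* is a maximal interval of equal actions.
- The *surprise* of a round is one minus the probability of the action taken. The *cost* of a word is its number of runs plus its total surprise.
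- An arm *breaks at $j$* if its $j$th pull is immediately followed by a pull of the other arm.
- A *change* of $x$ is an index $j$ with $x_j\ne x_{j-1}$.

A sequence of length $N$ has *type $(\mathcal X,\kappa,m)$* if it has at most $\kappa$ changes, has at most $\kappa$ entries outside $\mathcal X$, and becomes nondecreasing with values in $\mathcal X$ after at most $m$ entries are discarded.

**Lemma C.1 (Merging).** *Put $\kappa'=\kappa\Gamma^7$ and $m'=m\kappa^{96P}$, and let $x$ have type $(\mathcal X,\kappa,m)$. Each statement below holds with probability at least $1-1/\Gamma$, with the action changing at most once among the retained rounds.*

*(a) If $y$ has type $(\mathcal Y,\kappa,m)$, the output has type $(\mathcal X\cup\mathcal Y,\kappa',m')$.*

*(b) If $y\equiv0$ and $\mathcal X\subset[1/P,1]$, the output has type $(\mathcal X,\kappa',m')$.*

*Proof of Theorem 4.2.* For a live node $v$, let $\mathcal X_v$ be the set of returns-to-go of its non-null leaves. If $v$ has a null leaf, all rewards on the path to $v$ vanish, so $0\notin\mathcal X_v$. A return therefore lies in $\mathcal X_v$ exactly when its leaf is not null.

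Set $\kappa_i=\Gamma^{7i+1}$, $m_0=1$ and $m_{i+1}=m_i\kappa_i^{96P}$. We show that the first $N$ returns of a live node of height $i$ have type $(\mathcal X_v,\kappa_i,m_i)$. This is clear at leaves.

At an internal node, condition on the local runs of the children and add the two edge rewards to their returns. The node then follows the two-armed process. Apply part (a) if both children are live, and part (b) if only one is. There are fewer than $2^h$ applications, and

$$\log_\Gamma m_h=96P\sum_{i<h}(7i+1)\le336Ph^2.\qquad\square$$

### C.2 Three Inputs to the Merging Lemma

Call $(x,y)$ *admissible* if each sequence has at most $2\kappa$ changes and at most $\kappa$ entries outside its own set, $\mathcal X$ or $\mathcal Y$. Appendix D proves the next three lemmas.

**Lemma C.2 (Stability).** *Pulling an arm never lowers its probability. For a fixed action and return, update (1) is increasing and $1$-Lipschitz in $z$. If some rounds have total surprise at most $T$ and their logits are moved by at most $\gamma\le1$, the product of their action probabilities is multiplied by at least $e^{-3\gamma T}$.*

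**Lemma C.3 (Cost).** *For an admissible pair, the word of the $N$ rounds has expected cost at most $21\kappa\Gamma^3$.*

**Lemma C.4 (Breaks avoid a prescribed window).** *Let $(x,y)$ be admissible, and let $w\ge1$ and $i\ge wT^{6P}$ be integers. Suppose $x$ is nondecreasing with values in $\mathcal X$ on the indices $(i-wT^{6P},i]$. Then arm $0$ breaks at some index in $[i-w,i]$ with probability at most $22\kappa^{-4}$. The symmetric statement holds for arm $1$.*

### C.3 Merging Two Live Children

*Proof of Lemma C.1(a).* By Lemma C.3, there are at most $\kappa\Gamma^6$ runs, except with probability $21\Gamma^{-3}$. The output then has at most $\kappa\Gamma^6+2\kappa\le\kappa'$ changes. It has at most $2\kappa$ entries outside $\mathcal X\cup\mathcal Y$. It remains to choose the discarded rounds, and we may assume $N>m'$. Set

$$\beta=\Gamma^{4P},\qquad w=mT^3\beta,\qquad W=2wT^{6P}.$$

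**Cleaning the sequences.** Choose a nondecreasing $\bar x$ in $\mathcal X$ that differs from $x$ at no more than $m$ indices, and continue it constantly beyond $N$. Call the indices of disagreement *exceptional*. Define $\bar y$ likewise.

A maximal interval of exceptional indices of $x$ begins at $1$ or at a change of $x$ or $\bar x$. The two arms thus have at most $4\kappa$ such intervals, with total length at most $2m\le W$. Hence there is $M\in[W,5\kappa W]$ such that $(M-W,M]$ contains no exceptional index of either arm. The bound (C.1) below shows that $M<N$.

The *cleaned process* uses $x,y$ through index $M$ and $\bar x,\bar y$ afterward. This pair is admissible. We analyze it first.

Call $i\in(M,N]$ *critical* for arm $0$ if it is a change of $x$ or $\bar x$, and similarly for arm $1$. There are at most $4\kappa$ critical indices. Apply Lemma C.4 with endpoint $i+w$ and width $2w$, together with Lemma C.3. Outside probability $88\kappa^{-3}+21\kappa^{-4}$, we obtain:

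**(G1)** The cost is at most $T$, and no arm breaks within distance $w$ of one of its critical indices.

**The leader.** Let $\tau$ be the first round at whose start both arms have been pulled at least $M$ times. By symmetry, suppose arm $1$ is the later one to reach $M$ pulls. By (2), its odds at $\tau$ are at most $8M$. From $\tau$ onward, the *leader* is the arm whose next return is larger. Its advantage is at least $1/P$.

The lead changes only when the other arm has just been pulled and its next index is critical. Under (G1), that arm was pulled in each of the last $w$ rounds. Its probability is then at least $1-T/w$ by Lemma C.2. Thus **a new leader always has odds greater than $\beta$.**

While arm $0$ leads, write $p=\sigma(z)$ and $q=1-p$. The increment $\xi$ of $z$ has conditional moments $\mathbb E\xi\ge2\eta pq/P$ and $\mathbb E\xi^2\le4\eta^2pq$, and $|\xi|\le2$. Since $e^{-u}\le1-u+u^2$ on $[-1,1]$,

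$$\mathbb E\,e^{-\xi/(2P)}\le1-\eta(1-\eta)pq/P^2\le1.$$

The same calculation applies when arm $1$ leads. Start at any stopping time from $\tau$ onward, and stop at the first round in which the lead has changed. By the maximal inequality, the original leader's odds fall by a factor $\beta$ with probability at most $\beta^{-1/(2P)}=\Gamma^{-2}$.

Let $\tau'\ge\tau$ be the first round in which the leader has odds at least $\beta$, or $N+1$ if there is none. Outside probability $2\Gamma^{-2}$, we obtain:

**(G2)** No such fall occurs starting from $\tau$ or from $\tau'$.

**The discarded rounds.** Assume (G1) and (G2). Discard the at most $2m$ pulls with exceptional indices. If $\tau$ does not exist, one arm has at most $M$ pulls, and discarding these suffices.

Otherwise, the leader is fixed on $[\tau,\tau')$, because a new leader would have odds above $\beta$. If arm $1$ leads there, its odds are below $\beta$. If arm $0$ leads, (G2) keeps the odds of arm $1$ below $8M\beta$. Each pull of arm $1$ in this period thus has surprise at least $1/(9M\beta)$. Discard all pulls of arm $1$ before $\tau'$. There are at most $M+9M\beta T$.

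From $\tau'$ onward, (G2) keeps the leader's odds above one, up to and including any round in which it has lost the lead. A new leader would have odds above $\beta$, so the lead is never lost. Each pull of the other arm has surprise at least $1/2$. Discard these at most $2T$ pulls.

What remains are pulls of arm $0$ before $\tau'$, followed by pulls of the final leader. The returns of each part are nondecreasing. If the final leader is arm $1$, its next return at $\tau'$ exceeds that of arm $0$, so the returns also increase at the switch. The number of discarded rounds is at most

$$12M\beta T\le120\kappa\,m\,T^{4+6P}\beta^2\le mT^{12P}=m'.\tag{C.1}$$

**Returning to the actual process.** Let $\mathcal G$ be the set of words of length $N$ satisfying (G1) and (G2). Its probability under the cleaned process is at least $1-3\Gamma^{-2}$. Retained rounds have the same returns in both processes, so the same discards work for the actual output of every word in $\mathcal G$.

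Fix such a word. An exceptional index above $M$ lies fewer than $m\le w$ places after a critical index, namely the start of its exceptional interval. By (G1), this pull follows at least $w$ consecutive pulls of the same arm. Its surprise in the cleaned process is thus at most $T/w$.

Restoring its actual return adds at most $2T/w$ to the distance between the two logits. No other round increases this distance, by Lemma C.2. The distance therefore stays at most $4mT/w\le4/T^2$, and the probability of the word is multiplied by at least $e^{-12/T}$. The total failure probability is at most

$$21\Gamma^{-3}+3\Gamma^{-2}+12/T\le1/\Gamma.\qquad\square$$

### C.4 Merging with an Unrewarded Child

*Proof of Lemma C.1(b).* Pulls of arm $1$ cause no update, so $z\ge0$ throughout. By (2), each return in $\mathcal X$ raises $e^z$ by at least $\eta/P\ge\Gamma^{-2}$. After $\kappa+j$ pulls of arm $0$, we have $e^z\ge j\Gamma^{-2}$.

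The expected number of pulls of arm $1$ before the next pull of arm $0$ is at most $e^{-z}$. Their expected total is at most $\kappa+1+\Gamma^2(1+\log N)\le\kappa\Gamma^4$. With probability at least $1-1/\Gamma$, there are at most $\kappa\Gamma^5$ of them.

Discard these pulls and the $m$ entries discarded from $x$, for a total of at most $m'$. The output has at most $\kappa+2\kappa\Gamma^5\le\kappa'$ changes and at most $\kappa+\kappa\Gamma^5\le\kappa'$ entries outside $\mathcal X$. □

## D Estimates for the Two-Armed Process

### D.1 Stability and Cost

*Proof of Lemma C.2.* The first claim holds because returns are nonnegative. The derivative of the update in $z$ is $1-2\eta G\sigma(z)\sigma(-z)\in[1/2,1]$. Finally, $(\log\sigma)'(u)=\sigma(-u)$, and $\sigma(-u')\le3\sigma(-u)$ when $|u'-u|\le1$. Each log-probability therefore decreases by at most $3\gamma$ times its surprise. □

*Proof of Lemma C.3.* In round $k$, let $p_k,q_k$ be the probabilities of arms $0,1$. Let $\Delta_k$ be the next return of arm $0$ minus that of arm $1$. The conditional mean of $\operatorname{sign}(\Delta_k)(z_{k+1}-z_k)$ is $2\eta p_kq_k|\Delta_k|$. The sign changes at most $4\kappa$ times, and $|z_k|\le\log(8N)$ by (2). Telescoping over intervals of constant sign gives

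$$\mathbb E\sum_kp_kq_k\mathbf 1\{|\Delta_k|\ge1/P\}\le(4\kappa+1)\frac{P\log(8N)}\eta\le(4\kappa+1)\Gamma^3.$$

If $|\Delta_k|<1/P$, the next entry of some arm lies outside its set. The product $p_kq_k$ is at most the probability of consuming that entry. Such rounds contribute at most $2\kappa$ in expectation. Hence $\mathbb E\sum_kp_kq_k\le5\kappa\Gamma^3$.

The conditional expected surprise in round $k$ is $2p_kq_k$. By Lemma C.2, the conditional probability that rounds $k$ and $k+1$ use different arms is at most $2p_kq_k$. The expected cost is thus at most $1+20\kappa\Gamma^3$. □

### D.2 Shortening a Long Run

*Proof of Lemma C.4.* Consider the $P$ disjoint intervals $(i-wT^{6(s+1)},\,i-wT^{6s}]$ for $0\le s<P$. On their union, $x$ increases at most $P-1$ times. It is therefore constant on one of them, which we write as $I=(i-T^6D,\,i-D]$ with $D\ge w$. We bound the probability of a break in $[i-D,i]$.

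**Reduction to constant returns.** Replace every entry of $x$ after $i-D$ by $x_{i-D}$. The process is unchanged through pull $i-D$. Given that history, avoiding a break in $[i-D,i]$ means pulling arm $0$ in the next $D+1$ rounds, or in all remaining rounds if there are fewer. The relevant returns have not increased, so monotonicity of the update shows that this event has not become more likely. The new pair is admissible. We may thus assume that $x$ is constant from the start of $I$ onward.

**The map.** Let $\mathcal V_j$ be the set of words of length at most $N$, with at most $T$ runs, that end with the $j$th pull of arm $0$ followed by one pull of arm $1$. Its words define disjoint events. Let $\mathcal W_j\subseteq\mathcal V_j$ contain those with cost at most $T$. A full word has at most $T$ prefixes in $\bigcup_j\mathcal V_j$, so

$$\sum_j\mathbb P(\mathcal V_j)\le T.\tag{D.1}$$

Fix $j\in[i-D,i]$ and $\omega\in\mathcal W_j$. Some run of arm $0$ in $\omega$ contains at least $|I|/T$ pulls with indices in $I$. Choose the first such run. For

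$$1\le t\le t_0:=\lfloor|I|/(9T^3)\rfloor,$$

delete its last $t$ pulls. The result is a word $\omega_t\in\mathcal V_{j-t}$.

Surprise is nonincreasing along the run, so the deleted pulls have total surprise at most $tT^2/|I|$. The logit at the end of the run changes by at most $2tT^2/|I|\le2/(9T)$. Every later pull has the same return as before, because $x$ is constant from the start of $I$ and the indices of arm $1$ are unchanged. The same bound thus holds for all later logits. The deleted probability factors are at most one, and Lemma C.2 gives

$$\mathbb P(\omega_t)\ge e^{-2/3}\,\mathbb P(\omega)\ge\mathbb P(\omega)/2.$$

**Counting.** For fixed $t$, the word $\omega$ is determined by $\omega_t$ and the position of the shortened run. The map is at most $T$-to-one, so $\mathbb P(\mathcal W_j)\le2T\,\mathbb P(\mathcal V_{j-t})$. Average over $t$, and use (D.1) and $t_0\ge DT^3/10$:

$$\mathbb P(\mathcal W_j)\le2T^2/t_0\le20/(DT).$$

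The $D+1$ choices of $j$ contribute at most $40/T$. Any other break in the window requires the full word to have cost above $T$. By Lemma C.3, the total probability is at most $(40+21\kappa\Gamma^3)/T\le22\kappa^{-4}$. □

## E Related Work

**Towers on designed instances.** The closest result is Theorem 5.1 of Anonymous (2026). It gives a tower of height $H-O(\log H)$ for REINFORCE on a chain with decreasing exit rewards, under a small step cap. Li et al. (2023) earlier amplified delays recursively for exact softmax policy gradient. A similar chain gives a tower for UCT (Coquelin & Munos, 2007; Orseau & Munos, 2024). Huang et al. (2026) construct a bandit on which exact policy gradient loses coverage and needs exponential time. These arguments prescribe the competing rewards, whereas ours allows them to be random.

**Implicit exploration.** Mei et al. (2023) bound the decay of action probabilities in bandits, and Robertson et al. (2025) prove infinite visitation in MDPs. Anonymous (2026, Theorem D.5) bounds visitation times along the mean flow by a tower. Proposition 5.1 is a simple two-action, sampled counterpart of that bound. The odds estimates (2) follow Appendices E.4 and E.5 of the same paper.

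**Smoothed analysis.** The framework is due to Spielman & Teng (2004), and our bounded-density model follows Beier & Vöcking (2006). Christ & Yannakakis (2023) construct MDPs that remain hard for policy iteration after perturbation. Loff & Skomra (2026) prove smoothed polynomial bounds for variants of policy and value iteration on deterministic games. Theorem 3.3 differs from a robust counterexample because it holds whichever reward function on the tree is perturbed.

**Proof ingredients.** Arms that improve with their own pull count were studied by Heidari et al. (2016). Powers of the odds serve as Lyapunov functions for gradient bandits in Baudry et al. (2025) and Jia & Ouyang (2026). The size bound for trees of small rank is from Ehrenfeucht & Haussler (1989). The sparse case of Lemma B.1 is the usual first-moment argument for increasing subsequences and agreement subtrees (Bryant et al., 2003). Lemma C.4 applies the standard multivalued-map method to REINFORCE action sequences.

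## F Limitations and Open Directions

**Model and algorithm.** We treat two actions, deterministic transitions, tabular logits and constant steps without a baseline. The tree has exponentially many states, so the tower height in Theorem 3.1 is logarithmic in their number. Shared states or parameters would destroy the independence of local runs.

**Very small steps.** Theorem 3.1 fixes $\eta$ before choosing $L$. Theorem 3.3 permits every $\eta\le1/H$, but its threshold grows as $\eta$ decreases. We prove no lower bound for the mean flow.

**Dense rewards.** Theorem 3.3 bounds visit counts and does not show that most leaves are never sampled. This is why Corollary 3.4 appends unrewarded stages. It remains open whether those stages, and the factor $\log H$ in the tower height, can be removed.
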